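# A Computational Lower Bound for Well-Conditioned Latent Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn a latent junction tree by replacing its conditional probability tables (CPTs) with a larger observable representation. We prove two lower bounds indicating that efficient methods must pay for the extra parameters in samples. Both hold even when the singular values in the rank conditions are within a constant factor of the best possible.

Our examples are binary hidden Markov models of order $t$ with roughly $2^t$ CPT entries. Exhaustive search learns them to error $\epsilon$ from roughly $2^t/\epsilon^2$ samples, while the spectral algorithm of Parikh et al. (2012) uses $O(4^t/\epsilon^2)$. For small $\epsilon$, we show unconditionally that in $\chi^2$ loss every polynomial estimator of degree at most $2^{0.99t}$ needs $\Omega(4^t/\epsilon^2)$ samples. Under the planted clique hypothesis, every polynomial-time algorithm needs roughly $2^{3t/2}/\epsilon^2$ samples in total variation, and roughly $4^t/\epsilon^2$ on longer chains with about $2^{3t/2}$ CPT entries. The main tool writes a matrix product into the marginals of a well-conditioned model while erasing its factors.

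## 1 Introduction

Latent variable models describe a large joint distribution with a small collection of CPTs. The number of CPT entries bounds, up to a logarithm, how many samples are needed to learn the distribution. The estimators that attain this bound search over all parameter values, and practical substitutes such as Expectation Maximization come with no comparable guarantee.

Spectral algorithms avoid the search when certain probability tables have full rank (Mossel & Roch, 2005; Hsu et al., 2009). Parikh et al. (2012) extended them to latent junction trees by changing the parameterization. With $k_h$ hidden states and treewidth $t$, a hidden clique has at most $k_h^{t+1}$ CPT entries. Its tensor in the observable representation can have $k_h^{d_{\max}}$ entries, where $d_{\max}$ is the largest total size of the separators at a clique. For chain-like models $d_{\max}$ is about $2t$, so the number of parameters is squared. Their sample complexity bound is exponential in $d_{\max}$, and in their experiments they attribute a loss of accuracy to the extra parameters.

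One might hope to remove this loss by a second stage. In some model classes, a moment estimate can indeed be turned into CPTs with the help of convex likelihood optimization (Chaganty & Liang, 2014). The known hardness results do not exclude such a procedure in general. They embed noisy parities or random constraint satisfaction problems (Kearns et al., 1994; Mossel & Roch, 2005; Sharan et al., 2018), whose small marginals are uninformative. The rank conditions are meant to rule out exactly those instances.

This paper proves lower bounds that hold under the rank conditions. Let $K=2^t$, let $\gamma>0$ be a small constant, and let $\epsilon$ be a small inverse polynomial in $K$. For a known chain topology with $d_{\max}=2t$, we obtain the following bounds, up to logarithmic factors.

| Estimator | CPT entries $p$ | Samples |
|---|---|---|
| Exhaustive search | any | at most $p/\epsilon^2$ |
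| Spectral algorithm | any | at most $K^2/\epsilon^2$ |
| Polynomials of degree at most $K^{1-\gamma}$ | $K^{1+\gamma}$ | at least $K^2/\epsilon^2$ |
| Polynomial time, assuming planted clique | $K^{1+\gamma}$ | at least $K^{3/2-\gamma}/\epsilon^2$ |
| Polynomial time, assuming planted clique | $K^{3/2+\gamma}$ | at least $K^{2-\gamma}/\epsilon^2$ |

The third row concerns $\chi^2$ error $\epsilon^2$, and the others concern $\ell_1$ error $\epsilon$. We know of no earlier gap between statistical and computational sample complexity for well-conditioned latent junction trees of known structure.

The main difficulty is that good conditioning makes every CPT visible in the observed marginals. A chain that simply multiplies several secret matrices therefore reveals each of them, and is easy to learn. We arrange for these contributions to cancel exactly, so that only the product remains. The cancellation adapts the commutator programs of Barrington (1989) and Ben-Or & Cleve (1992) to lazy stochastic matrices. The simulation of signed matrices by stochastic ones goes back to Turakainen (1969).

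It remains to choose a product that is hard to denoise. Our first choice is a fast orthogonal matrix that resembles a uniformly random one, in the spirit of the trapdoored matrices of Vaikuntanathan & Zamir (2025). Our second is a sum of many planted blocks, analyzed with the reduction methods of Berthet & Rigollet (2013), Ma & Wu (2015) and Brennan et al. (2018). The exponent $3/2$ also appears in the low-degree bounds of Luo & Gao (2024) for block models.

**Organization of paper.** Sections 2 and 3 fix the notation and the topology. Section 4 writes a matrix into the observed marginals, and Section 5 supplies the orthogonal matrices. Section 6 describes the two notions of efficiency, and Section 7 states the lower bounds. The remaining proofs are in the appendix.

## 2 Matrix Notation

Throughout, $K=2^t$ and $n=K/8$, logarithms are natural, and $t$ is large. Constants may depend on the fixed parameters $\gamma,\nu,g,m$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. The matrix $H$ is the symmetric orthogonal $n\times n$ Walsh–Hadamard matrix.

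**Local matrices and butterflies.** We index $n\times n$ matrices by strings of $t-3$ bits, and split the bits into $g$ groups of nearly equal size. A matrix $A$ is *local* to a group if its entries lie in $[-1,1]$ and $A_{xy}=0$ whenever $x$ and $y$ differ outside that group. A *butterfly* is a product $A_1\cdots A_g$ with $A_i$ local to group $i$.

Let $\mathcal B(m,R)$ be the set of sums of $R$ products of $m$ butterflies each. These are close to the kaleidoscope matrices of Dao et al. (2020). The set grows with $m$ and $R$, and is closed under scaling by numbers in $[0,1]$.

**Example.** Diagonal matrices with entries in $[-1,1]$ are butterflies. So are Kronecker products of $2\times2$ matrices with entries in $[-1,1]$, such as $H$. Every permutation of a product of $g$ finite sets is a composition of $2g-1$ permutations that each change one coordinate (Beneš, 1965). Hence every signed or partial permutation matrix is a product of $2g$ butterflies.

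**Even and odd parts.** Consider a Markov kernel on states $(u,s)$ with $s=\pm1$. If it is unchanged when the old and new signs are both flipped, it has the form

$$T\big((u,s),(u',s')\big)=\tfrac12\big(T^+(u,u')+ss'\,T^-(u,u')\big). \tag{1}$$

We call $T^+$ its even part and $T^-$ its odd part. They satisfy $(T_1T_2)^\pm=T_1^\pm T_2^\pm$, and $|T^-|\le T^+$ entrywise.

## 3 Latent Junction Trees

**The model.** Let $L$ be a positive multiple of $t$. The Bayesian network $\mathcal G_{t,L}$ has binary hidden variables $Z_1,\dots,Z_{L+t}$. The parents of $Z_i$ are the $t$ variables before it, or all earlier variables if $i\le t$. For $1\le j\le t$, the variable $Z_j$ has an observed binary child $X_j$, and $Z_{L+j}$ has an observed binary child $Y_j$.

This is a nonhomogeneous hidden Markov model of order $t$, observed at its first and last $t$ positions. It has $p=\Theta(LK)$ CPT entries. The observed distribution $\mathbb P(X,Y)$ is a $K\times K$ table.

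**The junction tree.** For $1\le i\le L+2t$, let $C_i$ contain those of $Z_{i-t},\dots,Z_i$ that exist, and join these cliques in a path. Attach the leaf $\{Z_j,X_j\}$ to $C_j$ and the leaf $\{Z_{L+j},Y_j\}$ to $C_{L+t+j}$. The width is $t$ and $d_{\max}=2t$. Some cliques have two neighbors, which Parikh et al. (2012, footnote 1) allow.

Root the tree at $C_t$. For a non-root clique with parent separator $S_i$, let $\mathcal O_i$ be all the observed variables in its subtree. This is a subset of $X$ or of $Y$. Let $\mathcal O_{i-}$ be $Y$ in the first case and $X$ in the second.

**Conditioning.** Let $\tau_i=2^{|S_i|}$ be the number of states of $S_i$. The guarantee of Parikh et al. depends on the singular values

$$\alpha=\min_i\sigma_{\tau_i}\big(\mathbb P(\mathcal O_i,\mathcal O_{i-})\big),\qquad \beta=\min_i\sigma_{\tau_i}\big(\mathbb P(\mathcal O_i\mid S_i)\big).$$

The least singular value of a nonnegative square matrix is at most any of its row or column sums. Hence $\alpha\le1/K$ and $\beta\le1$ for every model on $\mathcal G_{t,L}$. We call a model *$c$-conditioned* if $\alpha\ge c/K$ and $\beta\ge c$. For constant $c$, their sample complexity bound is polynomial in $p$ and $1/\epsilon$.

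**Two upper bounds.** With these choices the spectral algorithm needs no projections, and all its non-root tensors are identities. It therefore returns the empirical table of $(X,Y)$ whenever that table is invertible. For a $c$-conditioned model and $N\ge K^3$ samples, this happens with probability $1-o(1)$. In the loss

$$\chi^2(\widehat{\mathbb P},\mathbb P)=\sum_{o:\,\mathbb P(o)>0}\frac{(\widehat{\mathbb P}(o)-\mathbb P(o))^2}{\mathbb P(o)},$$

the empirical table has risk at most $K^2/N$. Its expected $\ell_1$ error is at most $K/\sqrt N$.

With unlimited computation, one can round the CPTs to a grid of mesh $\epsilon/(100p)$ and select among the resulting models by the minimum distance method (Devroye & Lugosi, 2001). This learns every model on $\mathcal G_{t,L}$ to $\ell_1$ error $\epsilon$ from $O(p\log(p/\epsilon)/\epsilon^2)$ samples.

## 4 Embedding a Matrix in the Observed Marginals

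Make the observations noiseless and $(Z_1,\dots,Z_t)$ uniform. View the latest $t$ hidden variables as a register $z\in\{0,1\}^t$, with $Z_i$ stored in position $i$ modulo $t$. Each further CPT redraws one position, with probabilities that may depend on the whole register. A *sweep* of $t$ CPTs visits every position once. If $T$ is the transition matrix of all $L$ steps, then $\mathbb P(X,Y)=T/K$.

### 4.1 Moves and stages

A *move* replaces $z$ by $z\oplus v$ with probability $f(z)$, where $v\ne0$ is fixed and $f$ is arbitrary. Three sweeps perform any move. Choose $i$ with $v_i=1$, and define the linear involution $\phi(z)=z\oplus z_i(v\oplus e_i)$, which satisfies $\phi(e_i)=v$. The first sweep applies $\phi$. The second flips bit $i$ of the new register $z'$ with probability $f(\phi(z'))$. The third applies $\phi$ again. Every step other than the flip permutes the register states.

We now read the register as a triple $(a,x,s)$, consisting of a *level* $a\in\{1,2,3,4\}$, a location $x\in\{0,1\}^{t-3}$ and a sign $s$. Take distinct levels $a,b$ and a matrix $A$ local to a group with $B$ states. Define a kernel $\Theta$ as follows.

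- From $(a,x,s)$, go to $(b,x\oplus v,\sigma s)$ with probability $(1+\sigma A_{x,x\oplus v})/(2B)$. Here $\sigma=\pm1$, and $v$ ranges over the $B$ strings supported on the group.
- From any other level, redraw the sign uniformly.

For $0<q\le1/4$, the *stage* $S(a,b,A)$ with *rate* $q$ is the kernel $(1-q)I+q\Theta$.

A stage is a sequence of $2B+1$ moves. The first flips the sign with probability $q/2$ when the level is not $a$. The others go through the pairs $(v,\sigma)$ in turn. A register still at level $a$ has not changed, so it can make the next jump with the required probability conditional on not having jumped earlier. Since $B\le2n^{1/g}$, a stage uses $O(tn^{1/g})$ CPTs.

The even part of a stage does not depend on the entries of $A$. Writing $E_{ab}$ for a $4\times4$ matrix unit, its odd part is

$$S(a,b,A)^-=(1-q)\Big(I+\frac{q}{(1-q)B}\,E_{ab}\otimes A\Big). \tag{2}$$

### 4.2 Cancelling the factors

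**Example.** Ignoring scalars, the odd part of $S(1,3,A)S(3,2,A')$ is

$$I+E_{13}\otimes A+E_{32}\otimes A'+E_{12}\otimes AA'.$$

The product appears in the observed table, but so do its two sparse factors. Running the same two stages again with $-A$ and $-A'$ removes the factors and keeps the product.

In general, for distinct levels $a,b,d$ and any matrices $A,A'$,

$$(I+E_{ad}\otimes A)(I+E_{db}\otimes A')(I-E_{ad}\otimes A)(I-E_{db}\otimes A')=I+E_{ab}\otimes AA'. \tag{3}$$

We use this to define a *program* $\operatorname{Pr}(a,b;A_1,\dots,A_\ell)$ for local matrices $A_i$. For $\ell=1$ it is the stage $S(a,b,A_1)$. For $\ell>1$, let $d$ be the least level other than $a$ and $b$, and take

$$S(a,d,A_1)\ \operatorname{Pr}(d,b;A_2,\dots,A_\ell)\ S(a,d,-A_1)\ \operatorname{Pr}(d,b;-A_2,A_3,\dots,A_\ell).$$

All stages of a program have the same rate, and their number depends only on $\ell$. Suppose $M=A_1\cdots A_{mg}$ is a product of $m$ butterflies. By (2), (3) and induction, the odd part of $\operatorname{Pr}(1,2;A_1,\dots,A_{mg})$ is a fixed power of $1-q$ times

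$$I+\Big(\frac q{1-q}\Big)^{mg}n^{-m}\,E_{12}\otimes M. \tag{4}$$

Given $M\in\mathcal B(m,R)$, the chain consists of three parts.

1. A program from level 1 to level 2, with rate $1/4$, for a single butterfly whose local factors are all zero.
2. For each of the $R$ summands of $M$, its program from level 1 to level 2, with rate $1/(3R+1)$.
3. Identity sweeps, until the length is $L$.

The first two parts use $O(tRn^{1/g})$ CPTs. The rates of all stages sum to $O(1)$, so the product $\zeta$ of the factors $1-q$ is $\Omega(1)$. Since $E_{12}^2=0$, multiplying the matrices (4) gives

$$T^-=\zeta\big(I+(3R)^{-mg}n^{-m}\,E_{12}\otimes M\big), \tag{5}$$

while $T^+$ does not depend on $M$.

The first program ensures that $T^+((1,x),(2,y))=\Omega(1/n)$ for all $x,y$. To see this, fill the permitted entries of its local factors with ones. Its even part is unchanged, and its butterfly becomes the all-ones matrix. By (4), every entry of its odd part from level 1 to level 2 is then $\Omega(1/n)$, and its even part is at least as large. Each later stage has even part at least $(1-q)I$ entrywise, so the bound survives up to a constant.

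### 4.3 Singular values

The kernel $\Theta$ has row sums $1$ and column sums at most $2$, so $\|\Theta\|\le\sqrt2$. The singular values of a stage therefore lie between $1-3q\ge e^{-6q}$ and $e^q$. The rates sum to $O(1)$, so $\sigma_K(T)=\Omega(1)$.

Up to transposition, each table $\mathbb P(\mathcal O_i,\mathcal O_{i-})$ is $T/K$ with some row bits or some column bits summed out. Summing out bits multiplies the table by a matrix with orthogonal rows of norm at least one. Hence $\alpha=\Omega(1/K)$.

Each table $\mathbb P(\mathcal O_i\mid S_i)$ is, up to reordering and transposition, an identity or a matrix $T''$, where $T=T'T''$ splits the chain at some step. Here $T'$ consists of complete stages, then some complete moves of one stage, then a permutation. The unfinished stage also has column sums at most $2$, so $\|T'\|=O(1)$. Thus $\sigma_K(T'')\ge\sigma_K(T)/\|T'\|=\Omega(1)$, and $\beta=\Omega(1)$.

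Let $\mathbb P_0$ be the table $T/K$ for $M=0$. By (1) and (5), a general $M$ changes only the entries from level 1 to level 2, by a fixed multiple of $ss'M_{xy}$. For $R\le n$ this multiple is at least $n^{-O(1)}$, and scaling $M$ gives any smaller multiple. We have proved the following.

**Lemma 1.** *Fix $g$ and $m$. There are constants $c_0\in(0,1)$ and $\kappa_0\ge5$ with the following property. Let $t$ be large, $1\le R\le n$ and $L\ge tRn^{1/g}/c_0$. Then there is a probability table $\mathbb P_0$, computable in time polynomial in $n$, with*

$$\mathbb P_0\big((1,x,s),(2,y,s')\big)=w_{xy}/4,\qquad w_{xy}\ge c_0/n^2.$$

*For an $n\times n$ matrix $M$, let $\mathbb P_M$ be obtained by changing these entries to $(w_{xy}+ss'M_{xy})/4$. If $M\in\mathcal B(m,R)$ and $0\le\lambda\le n^{-\kappa_0}$, then $\mathbb P_{\lambda M}$ is the observed distribution of a $c_0$-conditioned model on $\mathcal G_{t,L}$.*

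Any estimate $\widehat{\mathbb P}$ of $\mathbb P_{\lambda M}$ yields an estimate of $M$, namely

$$\widehat M_{xy}=\frac1\lambda\sum_{s,s'}ss'\,\widehat{\mathbb P}\big((1,x,s),(2,y,s')\big). \tag{6}$$

## 5 Butterfly Products with Haar Moments

A Haar-distributed matrix in the orthogonal group $O(n)$ has $\Theta(n^2)$ degrees of freedom. We need a product of a constant number of butterflies that low-degree polynomials cannot tell apart from it. Below, $\int$ denotes the Haar average over $O(n)$.

**Lemma 2.** *Fix $\delta\in(0,1)$ and let $r=\lceil120/\delta\rceil$. For large $n$ there is a diagonal sign matrix $\Sigma$ with the following property. Let $F=H\Sigma H$, let $W_0,\dots,W_r$ be independent uniform signed permutation matrices, and put*

$$U=W_0FW_1F\cdots FW_r.$$

*Then every polynomial $\Phi$ of degree at most $n^{1-\delta}$ in the matrix entries satisfies*

$$\Big|\mathbb E\,\Phi(U)-\int\Phi\Big|\le\frac1{n-1}\int|\Phi|.$$

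Lemma 2 is a statement about approximate designs. Alternating Hadamard transforms with random signs goes back to Ailon & Chazelle (2009), and Metger et al. (2024) use random signed permutations to build unitary designs. O'Donnell et al. (2023) construct orthogonal designs, and Pillai et al. (2026) show that Kac's walk fools degree $D$ after $\widetilde O(nD^2)$ steps. Appendix A proves the form needed here. The number of factors must be constant, since each one costs a constant in $\beta$ and a power of $n$ in $\lambda$.

## 6 Discussion

Lemma 1 reduces the denoising of a butterfly product to the learning of a well-conditioned latent junction tree. We apply it under two notions of efficiency.

**Low-degree estimators.** An estimator has *degree at most $D$* if each entry of its output is a sum of functions that each depend on at most $D$ samples. This includes all polynomials of degree $D$ in the empirical marginals, with arbitrary coefficients.

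Degree is a standard proxy for computational cost in estimation (Schramm & Wein, 2022), with degree $D$ heuristically corresponding to time $\exp(\widetilde\Theta(D))$. This correspondence is not a theorem, and some forms of it are false (Buhai et al., 2025). Our low-degree bound is a claim only about the stated class.

**Polynomial-time algorithms.** For arbitrary algorithms we use the *planted clique hypothesis*, as stated by Brennan et al. (2018). Fix $\eta>0$ and let $k\le v^{1/2-\eta}$. The hypothesis says that every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(v,1/2)$ from $G(v,1/2)$ with a clique planted on $k$ uniformly chosen vertices.

In both cases the learner may output any table. It knows the topology and does not have to produce CPTs.

## 7 Sample Complexity

The first theorem determines the low-degree risk on our examples up to a constant factor.

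**Theorem 1.** *Fix $\gamma\in(0,1/2)$ and let $L=t\lceil K^\gamma\rceil$. There are constants $c,\kappa>0$ such that, for all large $t$ and all $N\ge K^\kappa$, there is a finite family $\mathscr P$ of $c$-conditioned models on $\mathcal G_{t,L}$ with the following properties.*

*(a) Maximum likelihood over $\mathscr P$, from $N$ samples, satisfies*

$$\max_{\mathbb P\in\mathscr P}\mathbb E\,\chi^2(\widehat{\mathbb P},\mathbb P)=O\!\left(\frac{t\,2^t}{N}\right).$$

*(b) Every estimator of degree at most $K^{1-\gamma}$ satisfies*

$$\max_{\mathbb P\in\mathscr P}\mathbb E\,\chi^2(\widehat{\mathbb P},\mathbb P)\ge c\,\frac{4^t}{N}=c\,\frac{k_h^{d_{\max}}}{N}.$$

The proof is in Appendix B. The empirical table, which the spectral algorithm returns, has degree one and risk at most $4^t/N$. Raising the degree from $1$ to $K^{1-\gamma}$ therefore gains only a constant factor, although a search taking time $\exp(\widetilde O(K))$ gains a factor of $\Omega(K/t)$.

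The second theorem covers all polynomial-time algorithms and uses the $\ell_1$ loss of Parikh et al.

**Theorem 2.** *Assume the planted clique hypothesis. Fix $\gamma\in(0,1/2)$ and $\nu\in[0,1/2]$, and let $L=t\lceil K^{\nu+\gamma}\rceil$. There is $c>0$ such that the following holds for every sufficiently large constant $\kappa$, with $\epsilon=K^{-\kappa}$. No randomized algorithm running in time $K^{O(1)}$ can, for all large $t$ and every $c$-conditioned model on $\mathcal G_{t,L}$, use*

$$N=\big\lceil K^{3/2+\nu-\gamma}/\epsilon^2\big\rceil$$

*samples to output a table with $\|\widehat{\mathbb P}-\mathbb P\|_1\le\epsilon$ with probability at least $2/3$.*

The proof is in Appendix C. Exhaustive search needs only $\widetilde O(K^{1+\nu+\gamma}/\epsilon^2)$ samples for the same task.

Taking $\nu=0$ rules out a polynomial-time guarantee of $p^{3/2-\delta}/\epsilon^2$ samples for any $\delta>0$. Since $\kappa$ can be arbitrarily large, this remains true if the guarantee includes an additive term polynomial in $p$, $1/\alpha$ and $1/\beta$. Taking $\nu=1/2$ shows that, on the longer chains, the spectral algorithm is within a factor $O(K^\gamma)$ of every polynomial-time algorithm.

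## 8 Conclusion

The rank conditions make latent junction trees learnable in polynomial time. Under the planted clique hypothesis, they do not make them efficiently learnable at the rate set by the number of CPT entries. For low-degree estimators on our chains, the correct rate is set by the size $k_h^{d_{\max}}$ of a tensor in the observable representation.

These are worst-case bounds, for a topology with a long unobserved stretch and for inverse polynomial accuracy. They give a floor for improvements to the bound of Parikh et al., and do not show that its powers of $\alpha$ and $\beta$ are tight. It remains open whether the full quadratic gap in $p$ follows from a standard hardness assumption. We also do not know whether branching cliques, where $d_{\max}$ can approach $3t$, are harder still.

## Appendix A: Proof of Lemma 2

In this appendix $C$ denotes an absolute constant that may change between lines.

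**Choosing $F$.** We use the following case of Rudelson & Vershynin (2006, Lemma 3.5). Suppose $x_1,\dots,x_n\in[-1,1]^n$ satisfy $\sum_i x_ix_i^\top=nI$, and let $\varepsilon_i$ be independent uniform signs. Then for $2\le u\le n$,

$$\mathbb E\max_{|A|\le u}\Big\|\Big(\sum_i\varepsilon_ix_ix_i^\top\Big)_{A,A}\Big\|\le C\sqrt{un}\,\log^2n.$$

Apply this to the rows of $\sqrt nH$, divide by $\sqrt{un}$, and sum over the powers of two $u$. Some choice of signs makes the sum at most $C\log^3n$. Since $F_{A,A'}$ is a submatrix of $F_{A\cup A',A\cup A'}$, this choice gives, for all $j$,

$$\|F_{A,A'}\|\le C\sqrt{j/n}\,\log^3n\qquad\text{whenever }|A|,|A'|\le j. \tag{7}$$

**Invariant traceless tensors.** Let $1\le j\le n^{1-\delta}$. Let $V_j\subseteq(\mathbb R^n)^{\otimes j}$ consist of the tensors for which every contraction of two modes vanishes. This subspace is invariant under $O(n)$. The operator $\Pi=\mathbb E\,W_0^{\otimes j}$ is the orthogonal projection onto the tensors fixed by all signed permutations.

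Take a unit tensor $\mathcal A\in V_j$ with $\Pi\mathcal A=\mathcal A$. Its entry at $(i_1,\dots,i_j)$ depends only on the partition $\pi$ of the modes according to equal indices. Call this entry $a_\pi$. It is zero unless every block of $\pi$ has even size. With $(n)_b=n(n-1)\cdots(n-b+1)$, put

$$\omega_b=\sum_{|\pi|=b}(n)_b\,a_\pi^2,\qquad\text{so that}\qquad\sum_b\omega_b=1.$$

Let $\pi$ have $b$ blocks, all of even size, including a block $e$ of size two. For another block $f$, let $\pi_{ef}$ be the partition that merges $e$ and $f$. Contracting the modes in $e$ gives

$$(n-b+1)a_\pi+\sum_{f\ne e}a_{\pi_{ef}}=0.$$

Since $\sum_f|f|\le j$, the Cauchy–Schwarz inequality yields

$$(n-b+1)\,(n)_b\,a_\pi^2\le j\sum_{f\ne e}\frac{(n)_{b-1}\,a_{\pi_{ef}}^2}{|f|}. \tag{8}$$

Sum (8) over all such pairs $(\pi,e)$. On the left, each $\pi$ has at least $2b-j/2$ blocks of size two, because its other blocks have size at least four. On the right, a partition with $b-1$ blocks occurs once for each pair of modes inside one of its blocks of size $h\ge4$. That block contributes total weight $\binom h2/(h-2)\le h$, and the block sizes sum to $j$. Therefore

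$$(n-j)(2b-j/2)\,\omega_b\le j^2\omega_{b-1}.$$

For $b\ge5j/16$ this gives $\omega_b\le(16j/n)\,\omega_{b-1}$, and hence $\omega_b\le(16j/n)^{b-5j/16}$. Let $\mathcal A_0$ be the restriction of $\mathcal A$ to tuples with at most $b_0=\lfloor3j/8\rfloor$ distinct indices. Summing the geometric series,

$$\|\mathcal A-\mathcal A_0\|_F^2\le2(16j/n)^{j/16}. \tag{9}$$

**One round.** Let $\mathcal A'$ be another unit tensor in $V_j$ fixed by $\Pi$. If $b_0=0$, then $\mathcal A_0=\mathcal A_0'=0$. Otherwise, split each of $\mathcal A_0$ and $\mathcal A'_0$ into $\binom n{b_0}$ pieces with disjoint supports, one supported in $A^j$ for each set $A$ of size $b_0$. The norms of the pieces of each tensor sum to at most $\binom n{b_0}^{1/2}$. By (7) and the bound $\binom n{b_0}\le(8n/j)^{3j/8}$,

$$|\langle\mathcal A_0,F^{\otimes j}\mathcal A_0'\rangle|\le\binom n{b_0}\big(C\sqrt{j/n}\,\log^3n\big)^j\le(C\log^3n)^j(j/n)^{j/8}.$$

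Combine this with (9), the orthogonality of $F$, and $j/n\le n^{-\delta}$. On $V_j$ we obtain

$$\|\Pi F^{\otimes j}\Pi\|\le(Cn^{-\delta/8}\log^3n)^j+2\sqrt2\,(16n^{-\delta})^{j/32}\le n^{-\delta j/40}$$

for large $n$, uniformly in $j$. Hence $\mathbb E\,U^{\otimes j}=(\Pi F^{\otimes j}\Pi)^r$ has norm at most $n^{-3j}$ on $V_j$.

**Polynomials.** On $O(n)$, the polynomial $\Phi$ is a combination of matrix coefficients of tensor powers of order at most $n^{1-\delta}$. The orthogonal complement of $V_j$ is spanned by equivariant images of the tensor power of order $j-2$. By induction, every nontrivial irreducible representation $\rho$ appearing in $\Phi$ occurs in $V_j\otimes\mathbb C$ for some $1\le j\le n^{1-\delta}$.

Fourier inversion on $O(n)$ gives

$$\Phi(U)=\sum_\rho d_\rho\operatorname{tr}\big(\widehat\Phi(\rho)\rho(U)\big),\qquad\widehat\Phi(\rho)=\int\Phi\,\rho^*,\qquad\|\widehat\Phi(\rho)\|\le\int|\Phi|.$$

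The trivial representation contributes $\int\Phi$. The dimensions $d_\rho$ of the distinct representations in $V_j\otimes\mathbb C$ sum to at most $n^j$. Thus

$$\Big|\mathbb E\,\Phi(U)-\int\Phi\Big|\le\sum_{\rho\ne1}d_\rho^2\,\|\mathbb E\rho(U)\|\int|\Phi|\le\sum_{j\ge1}n^{2j}n^{-3j}\int|\Phi|=\frac1{n-1}\int|\Phi|,$$

where the first sum runs over the representations appearing in $\Phi$. ∎

## Appendix B: Proof of Theorem 1

Let $U$ be the random matrix of Lemma 2 with $\delta=\gamma/2$. Put $g=\lceil2/\gamma\rceil$ and $m=2g(r+1)+3r$, so that $U\in\mathcal B(m,1)$. For large $t$, Lemma 1 applies with $R=1$ and the given $L$.

Let $\Gamma=\{(x,y):w_{xy}\le2/n^2\}$. Since $\sum w_{xy}\le1$, we have $|\Gamma|\ge n^2/2$. Write $\|\cdot\|_\Gamma$ for the Frobenius norm of the entries in $\Gamma$.

**A small-ball bound.** On each of the two components of $O(n)$, a function $f$ that is 1-Lipschitz in the Frobenius norm satisfies $\Pr(|f-\mathbb Ef|\ge u)\le2e^{-c_1nu^2}$ under Haar measure. Here $c_1>0$ is absolute (Meckes, 2019, Theorem 5.17).

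Take $f(V)=\|V-A\|_\Gamma$ for a fixed matrix $A$. On each component the entries of $V$ have mean zero and variance $1/n$, so $\mathbb Ef^2\ge n/2$. Concentration gives $\operatorname{Var}f=O(1/n)$, so $\mathbb Ef\ge0.7\sqrt n$. Hence there is an absolute $c_2\in(0,1)$ such that, for Haar $V$ and every $A$,

$$\Pr\big(\|V-A\|_\Gamma\le\sqrt n/2\big)\le2e^{-2c_2n^2}. \tag{10}$$

**The family.** Put $\kappa=2\kappa_0$ and $\lambda^2=c_0c_2/(nN)$, so that $\lambda\le n^{-\kappa_0}$. Let $\mathscr P$ consist of the tables $\mathbb P_{\lambda U}$ for all possible values of $U$. They come from $c_0$-conditioned models, and

$$\log|\mathscr P|\le(r+1)\log(2^nn!)=O(tK).$$

For every $V\in O(n)$ we have $|\lambda V_{xy}|\le w_{xy}/2$. So $\mathbb P_{\lambda V}$ is a probability table even when it does not come from the model. Moreover,

$$\chi^2(\mathbb P_{\lambda V},\mathbb P_0)=\sum_{x,y}\frac{\lambda^2V_{xy}^2}{w_{xy}}\le\frac{\lambda^2n^3}{c_0}=\frac{c_2n^2}N. \tag{11}$$

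**Part (a).** For $\mathbb P,\mathbb P'\in\mathscr P$, let $h^2=\sum_o(\sqrt{\mathbb P'(o)}-\sqrt{\mathbb P(o)})^2$. Apply Markov's inequality to the square root of the likelihood ratio. Under $\mathbb P$, the likelihood of $\mathbb P'$ is at least that of $\mathbb P$ with probability at most $e^{-Nh^2/2}$. A union bound and integration give $\mathbb Eh^2\le2(\log|\mathscr P|+1)/N$ for the maximum likelihood estimate. Members of $\mathscr P$ are entrywise within a factor $3$ of each other, so $\chi^2\le(1+\sqrt3)^2h^2$. This proves (a).

**Part (b).** Take an estimator of degree at most $D=\lfloor K^{1-\gamma}\rfloor$, and define $\widehat M$ by (6). For $V\in O(n)$, let

$$\Phi(V)=\mathbb E\,\|\widehat M-V\|_\Gamma^2,$$

where the $N$ samples are drawn from $\mathbb P_{\lambda V}$.

Suppose first that $V$ is Haar distributed. If the samples came instead from $\mathbb P_0$, independently of $V$, then (10) would bound the probability of $\|\widehat M-V\|_\Gamma\le\sqrt n/2$. By (11), the density of the actual joint law with respect to this independent law has second moment at most $(1+c_2n^2/N)^N\le e^{c_2n^2}$. By Cauchy–Schwarz, the actual probability is at most $(2e^{-c_2n^2})^{1/2}\le1/2$. Hence $\int\Phi\ge n/8$.

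The table $\mathbb P_{\lambda V}$ is affine in $V$. The expectation of a function of $d$ samples is therefore a polynomial of degree at most $d$ in $V$. It follows that $\Phi$ is a polynomial of degree at most $2D\le n^{1-\delta}$. It is nonnegative on $O(n)$, so Lemma 2 gives $\mathbb E\,\Phi(U)\ge n/16$.

Finally, for $(x,y)\in\Gamma$, the four corresponding entries of $\mathbb P_{\lambda U}$ lie in $(0,1/n^2]$. Cauchy–Schwarz applied to (6) gives

$$\chi^2(\widehat{\mathbb P},\mathbb P_{\lambda U})\ge\frac{n^2\lambda^2}4\,\|\widehat M-U\|_\Gamma^2.$$

The risk averaged over $U$ is thus at least $n^3\lambda^2/64=c_0c_2n^2/(64N)$. Since $n=K/8$, this proves (b). ∎

## Appendix C: Proof of Theorem 2

We use a learner to build a test for a planted clique of size $k$ in a graph on $2n$ vertices. The parameters are

$$\eta=\frac\gamma{10},\qquad k=\lfloor n^{1/2-\eta}\rfloor,\qquad J=\lfloor n^{1/2+\nu}\rfloor,\qquad\mu=\frac1{\log n},\qquad\lambda=\frac{\mu^2}{n\sqrt N}.$$

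**The hidden matrix.** Split the vertices into two fixed halves. A uniform set of $k$ vertices meets them in sets $A$ and $A'$, and defines the $n\times n$ block $\mathbf 1_A\mathbf 1_{A'}^\top$. Let $Q_1,\dots,Q_J$ be independent blocks of this kind. Let $\Sigma,\Sigma'$ be independent uniform diagonal sign matrices, and put

$$Q=\sum_{j=1}^JQ_j,\qquad M=H\Sigma Q\Sigma'H.$$

With probability $1-o(1)$, the following three statements hold.

1. $\|Q_1\|_F^2\ge k^2/9$ and $\|Q\|_F^2\le Jk^2\log n$.
2. Every entry of $M$ has absolute value at most $\theta=k\sqrt J\,(\log n)^2/n$.
3. $M\in\mathcal B(m,R)$, where $g=\lceil2/\gamma\rceil$, $m=4g+5$ and $R=\lceil2n^\nu\log^2n\rceil$.

For the first, $|A|$ and $|A'|$ concentrate around $k/2$. Also $\mathbb E\|Q\|_F^2\le Jk^2+J^2k^4/n^2\le2Jk^2$, so Markov's inequality applies.

For the second, given $Q$, each entry of $M$ is distributed as $n^{-1}\sum_{u,v}\varepsilon_u\varepsilon'_vQ_{uv}$ with independent signs. Apply Hoeffding's inequality to the inner sums and then to the outer sum. A union bound shows that all entries are $O(\|Q\|_F\log n/n)$.

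For the third, let $h\in[k,2k)$ be a power of two. Divide the blocks into at most $\lceil n^\nu\rceil$ batches of at most $n/h$ blocks each. The sum of a batch is $\Xi\,(I_{n/h}\otimes\mathbf 1_h\mathbf 1_h^\top)\,\Xi'^\top$. Here column $(j,i)$ of $\Xi$ indicates the $i$th row used by the $j$th block, and is zero if there is none. The matrix $\Xi'$ is defined in the same way from the columns of the blocks.

In a batch, the number of blocks using a given vertex is binomial with mean at most $1/2$. With probability $1-o(1)$, all these numbers are at most $\log n$. Then $\Xi$ and $\Xi'$ are each sums of at most $\log n$ partial permutation matrices, and the example in Section 2 gives the third statement.

Apply Lemma 1 with these $g,m,R$, which the given $L$ permits for large $t$. Set $c=c_0$ and take any $\kappa\ge\kappa_0$. Then $\lambda\le n^{-\kappa_0}$ and $N\ge n^{10}$. Since $|M_{xy}|\le Jk\le n^2$ always, $\mathbb P_{\lambda M}$ is always a probability table. When the third statement holds, it comes from a $c$-conditioned model.

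**From the graph to Gaussian matrices.** This step is the rejection kernel of Ma & Wu (2015) and Brennan et al. (2018). Let $\mathcal N_0=\mathcal N(0,I_2)$. Let $\mathcal N_1$ be $\mathcal N((\mu,\mu),I_2)$ conditioned on both coordinates having absolute value at most $4\sqrt{\log n}$. The conditioning removes probability $O(n^{-7})$, and $\mathcal N_1\le2\mathcal N_0$ for large $n$.

For each pair of vertices in opposite halves, draw from $\mathcal N_1$ if they are adjacent and from $2\mathcal N_0-\mathcal N_1$ otherwise. The two coordinates form $n\times n$ matrices $G$ and $G'$.

Without a clique, $G$ and $G'$ are independent standard Gaussian matrices. With a clique, let $Q_1$ be its block. Up to total variation $o(1)$, each of $G$ and $G'$ is then $\mu Q_1$ plus its own independent standard Gaussian matrix.

The test draws $Q_2,\dots,Q_J,\Sigma,\Sigma'$ itself and forms

$$\widetilde G=H\Sigma\Big(G+\mu\sum_{j\ge2}Q_j\Big)\Sigma'H.$$

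In the planted case this is $\mu M$ plus a standard Gaussian matrix.

**From Gaussian matrices to samples.** Draw $N$ samples from $\mathbb P_0$, and let $N_{xy}$ count those of the form $((1,x,s),(2,y,s'))$. With probability $1-o(1)$, we have $N_{xy}\le2Nw_{xy}$ for all $x,y$. If this fails, the test reports no clique. Otherwise put $a_{xy}=\sqrt{\pi/2}\,\lambda/(\mu w_{xy})$, so that

$$N_{xy}a_{xy}^2\le\frac{\pi N\lambda^2}{\mu^2w_{xy}}\le\frac{\pi\mu^2}{c_0}\le1.$$

Form the vector $a_{xy}\widetilde G_{xy}\mathbf 1+\xi$ of length $N_{xy}$, where $\xi\sim\mathcal N(0,I-a_{xy}^2\mathbf 1\mathbf 1^\top)$ is fresh. In each of the $N_{xy}$ samples, reset $s'$ so that $ss'$ is the sign of the corresponding coordinate.

In the planted case, these coordinates are independent with law $\mathcal N(u,1)$, where $u=\sqrt{\pi/2}\,\lambda M_{xy}/w_{xy}$. The second statement above gives $u=O(n/\sqrt N)$. Each sign therefore has mean

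$$\sqrt{2/\pi}\,u+O(|u|^3)=\lambda M_{xy}/w_{xy}+O(n^3N^{-3/2}).$$

The main term is the conditional mean of $ss'$ under $\mathbb P_{\lambda M}$. Over all samples, the error in total variation is $O(n^3/\sqrt N)=o(1)$.

At a cost of $o(1)$, we may thus analyze the planted case in an ideal experiment. Given the blocks and $\Sigma,\Sigma'$, the samples are i.i.d. from $\mathbb P_{\lambda M}$, and $G'-\mu Q_1$ is an independent standard Gaussian matrix.

**The test.** Run the learner on the samples for its allotted time, and use the zero table if it gives no answer. Form $\widehat M$ by (6) and clip its entries to $[-\theta,\theta]$. Put

$$\widehat Q=\Sigma H\widehat MH\Sigma',\qquad V=\widehat Q-\sum_{j\ge2}Q_j.$$

Report a clique if $\langle V,G'\rangle>\|V\|_F\log n$.

The test runs in polynomial time. Its real-valued draws affect the answer only through threshold comparisons. As usual in such reductions (Ma & Wu, 2015), working with polynomially many bits changes the acceptance probability by $o(1)$.

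Without a clique, $G'$ is standard Gaussian and independent of $V$. The test then reports a clique with probability $o(1)$.

**The planted case.** Let $\Delta=\widehat Q-Q$. With probability at least $2/3-o(1)$, the three statements hold and the learner succeeds. Then $\|\widehat M-M\|_1\le\epsilon/\lambda$, and every entry of $\widehat M-M$ is at most $2\theta$ in absolute value. Since $N\epsilon^2=O(Jk^2n^{-8\eta})$,

$$\|\Delta\|_F^2\le\frac{2\theta\epsilon}\lambda=2k\sqrt J\,\sqrt{N\epsilon^2}\,\log^4n\le Jk^2n^{-3\eta}.$$

Let $\mathcal E$ be the event that $\|\Delta\|_F^2\le Jk^2n^{-3\eta}$ and $\|Q\|_F^2\le Jk^2\log n$. We have shown that $\Pr(\mathcal E)\ge2/3-o(1)$. The blocks are nonnegative, so on $\mathcal E$,

$$\sum_j|\langle\Delta,Q_j\rangle|\le\|\Delta\|_F\|Q\|_F\le Jk^2n^{-\eta}.$$

In the ideal experiment, $\Delta$ and $\mathcal E$ depend on the blocks only through their sum. The blocks are exchangeable, so

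$$\mathbb E\big[\,|\langle\Delta,Q_1\rangle|\,\mathbf 1_{\mathcal E}\big]\le k^2n^{-\eta}.$$

Now $V=Q_1+\Delta$ and $J\le n$. By Markov's inequality, with probability at least $2/3-o(1)$,

$$\langle V,Q_1\rangle\ge k^2/10\qquad\text{and}\qquad\|V\|_F\le2k\,n^{1/2-3\eta/2}.$$

Given such $V$ and $Q_1$, the statistic $\langle V,G'\rangle/\|V\|_F$ is Gaussian with variance one and mean $\Omega(n^{\eta/2}/\log n)$. It exceeds $\log n$ with probability $1-o(1)$. The test therefore has advantage at least $2/3-o(1)$ for infinitely many graph sizes, contradicting the planted clique hypothesis. ∎
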